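\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

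\title{\textbf{Fluid and Fluctuation Limits of Mini-Batch\\
Stochastic Gradient Descent:\\ A Proof by Replacement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a small step $\eta$ and a fixed batch
size $b$ follows the gradient flow. Its deviation from the flow, multiplied by
$\sqrt{b/\eta}$, converges to a linear diffusion whose noise covariance is that
of one sampled gradient. We give a short proof of this theorem under the
hypotheses of Zantedeschi and Muthuraman (2026). After a linear change of
variables, we exchange the increments of SGD for those of the limit one at a
time. A single bounded random vector supplies the smoothing for every exchange,
so the comparison applies to whole paths. The proof uses no central limit
theorem, maximal inequality, Gr\"onwall estimate or tightness criterion for the
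iterates, and the fluid limit comes out as a corollary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion approximations describe how sampling effort affects the error of
stochastic gradient descent. \citet{zm} identify the covariance of a fresh
mini-batch gradient as $b^{-1}G^\star(\theta)$ (their Theorem~4.3). Their main
limit theorem (Theorem~5.7) turns this identity into a fluid limit and a
functional central limit theorem (FCLT) for the iterates. This paper gives a
simpler proof of that theorem, with no added hypothesis. The elementary
covariance identity is included for completeness.

\subsection{Motivation: One Smoothing Variable for a Whole Path}

The usual argument has three stages. One proves that the iterates stay near the
flow, applies the martingale FCLT to the accumulated noise, and transfers the
limit from the noise to the iterates. Most of the depth lies in the middle
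stage, which is cited and not proved.

Lindeberg's proof of the ordinary central limit theorem is more direct: smooth
the test function, then replace the summands one at a time. For a path with
$n$ steps, this seems to require smoothing in $nd$ dimensions. However,
changing one increment translates the entire future of the path by one vector
of $\R^d$. It is therefore enough to add one random vector $N$ with a smooth
density to all future coordinates.

We take $|N|\le\delta$ and remove $N$ from each coordinate as that coordinate
passes from the future into the past. Each removal moves the path by at most
$\delta$. The removals affect different coordinates, so in the uniform norm
their costs do not add up.

\subsection{Contributions and scope}

This observation does the work of all three stages. It bounds from below the
probability that the rescaled SGD path lies near a given bounded set of paths.
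A path that has already strayed from the set contributes nothing to the
replacement error. We may therefore linearize the drift without first proving
that the iterates stay near the flow, and the only calculation specific to SGD
is a Taylor expansion of one step.

\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\small
\textbf{Main Results (informal).}\\[3pt]
\textbf{Lemma~\ref{lem:replace}.} An adapted path is close in law to a random
walk if the first two moments of their increments nearly agree and the third
moments are small. This need only be checked on bounded sets.\\[3pt]
\textbf{Theorem~\ref{thm:main}.} One application of the lemma gives the FCLT for
SGD, and with it the fluid limit and the expansion on the original scale.}}

\subsection{Organization}

Section~\ref{sec:lit} compares the argument with earlier ones.
Section~\ref{sec:setup} lists the background facts we use, and
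Section~\ref{sec:cov} computes the mini-batch covariance. The limit theorem and
its entire proof are in Section~\ref{sec:diffusion}.
Section~\ref{sec:discussion} comments on the hypotheses and the scope.

\section{Literature Review and Positioning}
\label{sec:lit}

Two lines of work are relevant: limit theorems for stochastic approximation,
and replacement methods. Table~\ref{tab:compare} compares the proofs.

\paragraph{Stochastic approximation.}
Gaussian limits for constant-step algorithms are classical
\citep{bouton,bmp,ky}. \citet{zm} follow that tradition. They use the
inequalities of Doob and Gr\"onwall, the martingale FCLT
\citep[Theorem~7.1.4]{ek}, L\'evy's characterization and Aldous' criterion, and
then identify the subsequential limits.

\paragraph{Continuous mapping.}
The shortest earlier route that we know writes the rescaled error as a
continuous function of the accumulated noise, plus a remainder. \citet{ptw}
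explain this method for queues, and \citet{kw} use it for SGD near an optimum.
\citet{dd} develop a related delta method for randomly perturbed differential
equations. Continuous mapping shortens the last stage. In the present setting
it still needs a preliminary estimate on the iterates and the martingale FCLT,
whose proof is the subject of the survey by \citet{whitt}.

\paragraph{Replacement methods.}
Exchanging summands is due to \citet{lindeberg}, and doing so with conditional
moments goes back to \citet{levy}. Comparing a set with its enlargement through
a smoothed indicator underlies the coupling of \citet{yurinskii}; see
\citet{cmu} for terminal values of approximate martingales. \citet{csx} apply
Lindeberg's principle to Markov processes, including SGD, at a fixed time.

The closest precedents that we know for Lemma~\ref{lem:replace} are the direct
estimates in the invariance principle of \citet{bs} and \citet{sak88,sak00}. We
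have not compared the lemma with the details of those papers, and we claim no
priority for it as an invariance principle. The integrating factor used below
is also standard. Our contribution is to apply a localized replacement directly
to the nonlinear recursion, so that neither an a priori estimate nor a separate
limit theorem for the noise is needed.

\begin{table}[ht]
\centering\small
\caption{How each proof handles the parts of the theorem.}
\label{tab:compare}
\medskip
\begin{tabularx}{\linewidth}{@{}YYYY@{}}
\toprule
Task & Zantedeschi and Muthuraman & Continuous mapping & This paper\\
\midrule
A priori bound on the iterates & Doob and Gr\"onwall &
Maximal inequality and Gr\"onwall & Not needed\\[3pt]
Gaussian limit on path space & Martingale FCLT, cited &
Martingale FCLT, cited & Lemma~\ref{lem:replace}, proved\\[3pt]
Treatment of the drift & Tightness and subsequences &
Continuity of the solution map & Expansion of one step\\[3pt]
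Fluid limit & Prerequisite & Prerequisite & Corollary\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Setup and Preliminaries}
\label{sec:setup}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.
For a path in discrete or continuous time, $\|\cdot\|_\infty$ is the uniform norm
and $\dist$ is the corresponding distance to a set. The total variation
distance between the laws of two random vectors is $\TV$.

The space $C=C([0,T];\R^d)$ carries the uniform topology, and $D=D([0,T];\R^d)$
carries the Skorokhod $J_1$ topology. The latter is coarser than the uniform
topology, the map $x\mapsto\|x\|_\infty$ is continuous for it, and $J_1$
convergence to a continuous path is uniform.

\subsection{Standard facts}

Besides calculus, linear differential equations and Wiener integrals, we use
the following facts \citep[see][]{billingsley}.
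\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item \emph{Portmanteau.} Random elements of a metric space satisfy
$X_j\Rightarrow X$ if and only if $\liminf_j\PP(X_j\in\cO)\ge\PP(X\in\cO)$ for
every open set $\cO$.
\item \emph{Inner regularity.} Under a probability law on $C$, the measure of an
open set is the supremum of the measures of its compact subsets. Compact
subsets of $C$ are bounded and equicontinuous.
\item \emph{Scheff\'e's lemma.} If probability densities converge pointwise to a
probability density, then the laws converge in total variation.
\item \emph{Skorokhod representation.} If $X_j\Rightarrow X$ in a separable metric
space, then there are copies on one probability space that converge almost
surely. We use this only to restate the FCLT as an expansion.
\end{enumerate}

\section{Covariance Identification for Mini-Batch Noise}
\label{sec:cov}

Let $(Z_i)$ be exchangeable with directing measure $\mu$, so that it is i.i.d.\
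given $\mu$. For a loss $\ell$ and a fixed $\theta$, put
$\psi_i=\nabla_\theta\ell(\theta;Z_i)$. Assume $\E[|\psi_1|^2\mid\mu]<\infty$, and
set $G_\mu=\Cov(\psi_1\mid\mu)$. Let $B$ be a uniform $b$-element subset of
$\{1,\dots,m\}$, $m\ge2$, independent of the data, and let
$g_B=b^{-1}\sum_{i\in B}\psi_i$. Write $\bar\psi$ and $S_m$ for the sample mean and
sample covariance of $\psi_1,\dots,\psi_m$, the latter with divisor $m-1$.

\begin{proposition}[Mini-batch covariance]
We have $\Cov(g_B\mid\mu)=G_\mu/b$, $\E[S_m\mid\mu]=G_\mu$, and
\[
\E\bigl[\Cov(g_B\mid Z_{1:m},\mu)\bigm|\mu\bigr]
=\frac1b\Bigl(1-\frac bm\Bigr)G_\mu .
\]
If $\E[\psi_1\mid\mu]$ is nonrandom and $G=\E G_\mu$ is finite, then
$\Cov(g_B)=G/b$.
\end{proposition}

\begin{proof}
Given $(\mu,B)$, the vector $g_B$ is an average of $b$ i.i.d.\ terms. Its
covariance is $G_\mu/b$ and its mean does not depend on $B$, which proves the
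first identity. Likewise $\Cov(\bar\psi\mid\mu)=G_\mu/m$, so
$(m-1)\E[S_m\mid\mu]=mG_\mu-G_\mu$. Since $\E[g_B\mid Z_{1:m},\mu]=\bar\psi$, the
law of total covariance shows that the displayed expectation is
$G_\mu/b-G_\mu/m$. The same law, applied to $\mu$, gives the last claim.
\end{proof}

With $\Pi_\theta$ the projection onto the identifiable directions, \citet{zm}
set $G^\star=\Pi_\theta G\Pi_\theta^\top$, so that
$\Cov(\Pi_\theta g_B)=G^\star/b$. Only the properties of $G^\star$ assumed in the
next section matter from here on.

\section{Diffusion Limits: Replacement, Fluctuations, and the OU Regime}
\label{sec:diffusion}

\subsection{The SGD recursion}

Fix $T>0$ and a batch size $b$. For each $\eta>0$, the iterates are adapted to a
filtration $(\cF_k)$ and satisfy
\begin{equation}
\theta_{k+1}=\theta_k-\eta\,h(\theta_k)-\eta\,\xi_{k+1},
\label{eq:sgd}
\end{equation}
where $h$ is the gradient of the population risk. We suppress the dependence of
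$\theta_k$, $\xi_k$ and $\cF_k$ on $\eta$. Put
\[
\tau=\eta/b,\qquad t_k=k\eta,\qquad n=\lfloor T/\eta\rfloor,\qquad
\E_k=\E[\,\cdot\mid\cF_k].
\]
Limits are taken as $\eta\downarrow0$.

\subsection{Assumptions for the limit theorem}

The following are Assumptions~5.1--5.5 of \citet{zm}.

\begin{assumption}[Regularity]
\label{a:reg}
On an open set $\cU\subseteq\R^d$, the map $h$ is $C^1$ with locally Lipschitz
derivative, and $G^\star$ is continuous and positive semidefinite. From a given
point $\bar\theta(0)$, the equation $\dot{\bar\theta}=-h(\bar\theta)$ has a unique
solution on $[0,T]$, which stays in a compact set $K\subset\cU$.
\end{assumption}

\begin{assumption}[Noise]
\label{a:noise}
$\E_k\xi_{k+1}=0$ and
$\E_k[\xi_{k+1}\xi_{k+1}^\top]=b^{-1}G^\star(\theta_k)+r_{k+1}$, where
$\max_{k\le n}\|r_{k+1}\|\to0$ in probability.
\end{assumption}

\begin{assumption}[Moments]
\label{a:mom}
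For a constant $C_K$, all $\eta$ and all $k\le n$, we have
$\E_k|\xi_{k+1}|^4\le C_K$ almost surely on $\{\theta_k\in K\}$.
\end{assumption}

\begin{assumption}[Localization]
\label{a:loc}
$\PP(\theta_k\in K\text{ for all }k\le n)\to1$.
\end{assumption}

\begin{assumption}[Initial condition]
\label{a:init}
$U_0^\eta:=\tau^{-1/2}(\theta_0-\bar\theta(0))\Rightarrow U_0$ for some random
vector $U_0$.
\end{assumption}

\subsection{Replacing the increments of a path}

Given $\delta>0$, fix a smooth probability density $p$ on $\R^d$ supported in
$\{|z|\le\delta\}$. Let $N$ have density $p$ and be independent of everything
else.

\begin{lemma}[Path replacement]
\label{lem:replace}
Let $V=(V_0,\dots,V_n)$ be an adapted sequence in $\R^d$ with increments
$X_{k+1}=V_{k+1}-V_k$, and let $\sigma$ be a stopping time. Let
$Y_k=Y_0+\zeta_1+\dots+\zeta_k$, where $Y_0,\zeta_1,\dots,\zeta_n$ are independent
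and $\E\zeta_k=0$. Let $A\subset(\R^d)^{n+1}$ be compact, with
$\|y\|_\infty\le R$ on $A$. Suppose that, for a constant $a\ge0$ and each $k<n$,
\begin{equation}
|\E_kX_{k+1}|
+\bigl\|\E_k[X_{k+1}X_{k+1}^\top]-\E[\zeta_{k+1}\zeta_{k+1}^\top]\bigr\|
+\E_k|X_{k+1}|^3+\E|\zeta_{k+1}|^3\le a
\label{eq:match}
\end{equation}
almost surely on $\{\sigma>k,\ |V_k|\le R+2\delta\}$. Then, with $c$ depending
only on $p$,
\[
\PP(Y\in A)\le\PP\bigl(\dist(V,A)\le2\delta\bigr)
+\PP(\sigma<n)+\TV(Y_0+N,V_0+N)+c\,na .
\]
\end{lemma}

\begin{proof}
Only the law of $Y$ matters, so take $Y$ independent of $\cF_n$.

\textbf{Step 1 (hybrid paths).}
For $0\le k\le n+1$, let $A_k$ be the compact set of paths $x$ for which some
$y\in A$ satisfies
\[
|x_j-y_j|\le2\delta\quad(j<k),\qquad |x_j-y_j|\le\delta\quad(j\ge k).
\]
Subtracting $N$ from coordinate $k$ of a path in $A_k$ gives a path in $A_{k+1}$.
For $0\le k\le n$, define
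\[
V^{(k)}=\bigl(V_0,\dots,V_{k-1},\ V_k+N,\ V_k+N+\zeta_{k+1},\ \dots,\
V_k+N+\zeta_{k+1}+\dots+\zeta_n\bigr)
\]
and $q_k=\PP(V^{(k)}\in A_k\text{ or }\sigma<k)$. If $Y\in A$, then
$(Y_j+N)_j\in A_0$. If $V^{(n)}\in A_n$, then $V\in A_{n+1}$. Hence
\[
\PP(Y\in A)\le q_0+\TV(Y_0+N,V_0+N),\qquad
q_n\le\PP\bigl(\dist(V,A)\le2\delta\bigr)+\PP(\sigma<n).
\]
It remains to prove that $q_k-q_{k+1}\le ca$ for $k<n$.

\textbf{Step 2 (one exchange).}
Let $S$ be the random set of all $z\in\R^d$ such that
\[
\bigl(V_0,\dots,V_k,\ V_k+z,\ V_k+z+\zeta_{k+2},\ \dots,\
V_k+z+\zeta_{k+2}+\dots+\zeta_n\bigr)\in A_{k+1}.
\]
Then $V^{(k+1)}\in A_{k+1}$ says exactly that $N+X_{k+1}\in S$. Also,
$V^{(k)}\in A_k$ implies $N+\zeta_{k+1}\in S$, by subtracting $N$ from
coordinate $k$. Integrating out $N$ gives
\begin{equation}
q_k-q_{k+1}\le
\E\Bigl[\mathbf 1_{\{\sigma>k\}}\bigl(g(\zeta_{k+1})-g(X_{k+1})\bigr)\Bigr],
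\qquad g(x):=\int_S p(z-x)\,dz .
\label{eq:swap}
\end{equation}
If $|V_k|>R+2\delta$, then $S$ is empty and $g=0$. So only the event on which
\eqref{eq:match} is assumed contributes to \eqref{eq:swap}.

\textbf{Step 3 (Taylor's formula).}
Whatever $S$ is, each partial derivative of $g$ is bounded by the $L^1$ norm of
the same derivative of $p$. Thus
\[
g(x)=g(0)+\nabla g(0)^\top x+\tfrac12x^\top\nabla^2g(0)\,x+O(|x|^3),
\]
where the coefficients and the implied constant are bounded in terms of $p$
alone. The coefficients are measurable for the $\sigma$-field $\cG$ generated by
$\cF_k$ and $\zeta_{k+2},\dots,\zeta_n$. The vector $\zeta_{k+1}$ is independent of
$\cG$, and $X_{k+1}$ has the same conditional moments given $\cG$ as given
$\cF_k$. Insert the expansion in \eqref{eq:swap} and condition on $\cG$. The
constant terms cancel, and \eqref{eq:match} bounds the rest by $ca$.
\end{proof}

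\subsection{Fluid limit and fluctuation theorem}

Write $\hat\theta^\eta(t)=\theta_{\lfloor t/\eta\rfloor}$ and
$U^\eta=\tau^{-1/2}(\hat\theta^\eta-\bar\theta)$. Put
$H(t)=\nabla h(\bar\theta(t))$, and let $C^\star$ be a measurable $d\times d$ matrix
function with $C^\star C^{\star\top}=G^\star$.

\begin{theorem}[Theorem~5.7 of Zantedeschi and Muthuraman]
\label{thm:main}
Under Assumptions~\ref{a:reg}--\ref{a:init}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\|\hat\theta^\eta-\bar\theta\|_\infty\to0$ in probability.
\item $U^\eta\Rightarrow U$ in $D$, where $U$ is the solution, unique in law, of
\begin{equation}
dU_t=-H(t)\,U_t\,dt+C^\star(\bar\theta(t))\,dW_t
\label{eq:sde}
\end{equation}
started from $U_0$, and $W$ is a standard Brownian motion independent of $U_0$.
\item The path $\hat\theta^\eta$ can be coupled with $U$ so that, uniformly on
$[0,T]$,
\[
\hat\theta^\eta(t)=\bar\theta(t)+\sqrt{\eta/b}\;U_t
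+o_{\PP}\bigl(\sqrt{\eta/b}\bigr).
\]
The convergence in (b) also holds in $C$ if the iterates are interpolated
linearly.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (integrating factor).}
Let $\Phi$ solve the linear equation $\dot\Phi=\Phi H$ with $\Phi(0)=I$. It is
$C^1$ and invertible, and $\Phi$ and $\Phi^{-1}$ are bounded on $[0,T]$. By the
product rule, \eqref{eq:sde} is equivalent to
\begin{equation}
\Phi(t)U_t=U_0+\int_0^t\Phi(s)\,C^\star(\bar\theta(s))\,dW_s ,
\label{eq:explicit}
\end{equation}
which proves existence and uniqueness. We will apply Lemma~\ref{lem:replace} to
\[
Y_k=\Phi(t_k)\,U_{t_k}\qquad\text{and}\qquad
V_k=\Phi(t_k)\,u_k,\quad\text{where }u_k=U^\eta(t_k).
\]
The increments $\zeta_{k+1}$ of $Y$ are centered Gaussian vectors, independent of
each other and of $Y_0$. With the continuous function
$Q=\Phi\,G^\star(\bar\theta)\,\Phi^\top$, they satisfy
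\[
\E[\zeta_{k+1}\zeta_{k+1}^\top]=\int_{t_k}^{t_{k+1}}Q(s)\,ds
=\eta Q(t_k)+o(\eta),\qquad \E|\zeta_{k+1}|^3=O(\eta^{3/2}).
\]
Here and in Step~2, the $o$ and $O$ bounds are deterministic and uniform in
$k<n$.

\textbf{Step 2 (one step of SGD).}
By Assumption~\ref{a:noise}, there are numbers $\rho_\eta\to0$ with
$\PP(\max_{k\le n}\|r_{k+1}\|>\rho_\eta)\to0$. Let $\sigma$ be the first $k$ at
which $\theta_k\notin K$ or $\|r_{k+1}\|>\rho_\eta$. It is a stopping time because
$r_{k+1}$ is $\cF_k$-measurable, and Assumption~\ref{a:loc} gives
$\PP(\sigma<n)\to0$.

Fix any $R'<\infty$ and work on $\{\sigma>k,\ |V_k|\le R'\}$. There $u_k=O(1)$ and
$\theta_k=\bar\theta(t_k)+\sqrt\tau\,u_k$. Since $\nabla h$ is uniformly continuous
on a compact neighborhood of the trajectory, and $\bar\theta$ is $C^2$,
\begin{align*}
h(\theta_k)&=h(\bar\theta(t_k))+\sqrt\tau\,H(t_k)u_k+o(\sqrt\eta),\\
\bar\theta(t_{k+1})&=\bar\theta(t_k)-\eta\,h(\bar\theta(t_k))+O(\eta^2).
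\end{align*}
So \eqref{eq:sgd} becomes
$u_{k+1}=(I-\eta H(t_k))u_k-\sqrt{\eta b}\,\xi_{k+1}+o(\eta)$. Multiply by
$\Phi(t_{k+1})$ and use $\Phi(t_{k+1})(I-\eta H(t_k))=\Phi(t_k)+o(\eta)$ to get
\[
X_{k+1}=V_{k+1}-V_k=-\sqrt{\eta b}\;\Phi(t_{k+1})\,\xi_{k+1}+o(\eta),
\]
with an $\cF_k$-measurable remainder. Assumptions~\ref{a:noise} and~\ref{a:mom}
and the continuity of $G^\star$ now give
\[
\E_kX_{k+1}=o(\eta),\quad
\E_k[X_{k+1}X_{k+1}^\top]=\eta Q(t_k)+o(\eta),\quad
\E_k|X_{k+1}|^3=O(\eta^{3/2}).
\]
Thus, for any fixed $R$ and $\delta$, condition \eqref{eq:match} holds with
$a=o(\eta)$.

\textbf{Step 3 (weak convergence).}
Let $\cO\subseteq D$ be open, and let $\cK\subseteq\cO\cap C$ be nonempty and
compact in $C$. By (F1) and (F2), part (b) follows once we show that
$\PP(U\in\cK)\le\liminf\PP(U^\eta\in\cO)$.

Choose $\gamma>0$ so that every path in $D$ within uniform distance $2\gamma$ of
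$\cK$ lies in $\cO$. Then choose $\delta>0$ with
$2\delta\sup_t\|\Phi(t)^{-1}\|\le\gamma$. The set
\[
A=\bigl\{(\Phi(t_k)x(t_k))_{0\le k\le n}:\ x\in\cK\bigr\}
\]
is compact, and it is bounded by some $R$ that does not depend on $\eta$.

If $\dist(V,A)\le2\delta$, then some $x\in\cK$ has $|U^\eta(t_k)-x(t_k)|\le\gamma$
for all $k\le n$. On each interval $[t_k,t_{k+1})\cap[0,T]$, the path $U^\eta$
varies by $O(\sqrt\eta)$, because $\hat\theta^\eta$ is constant there. The path $x$
varies by $o(1)$, uniformly over $\cK$. For small $\eta$, therefore,
$\dist(V,A)\le2\delta$ implies $U^\eta\in\cO$. Lemma~\ref{lem:replace} yields
\[
\PP(U\in\cK)\le\PP(Y\in A)\le
\PP(U^\eta\in\cO)+\PP(\sigma<n)+\TV(U_0+N,U_0^\eta+N)+c\,na .
\]
By Step~2, $\PP(\sigma<n)\to0$ and $na\to0$. The density
$z\mapsto\E\,p(z-U_0^\eta)$ of $U_0^\eta+N$ converges pointwise to that of $U_0+N$
by Assumption~\ref{a:init}. So the total variation term tends to zero by (F3).
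This proves (b).

\textbf{Step 4 (the original scale).}
By (b), $\|\hat\theta^\eta-\bar\theta\|_\infty=\sqrt\tau\,\|U^\eta\|_\infty
=O_{\PP}(\sqrt\tau)$, which proves (a). By (F4) and the continuity of $U$, the
infimum of $\E[1\wedge\|U^\eta-U\|_\infty]$ over all couplings tends to zero along
every sequence $\eta\downarrow0$. Couplings within $\eta$ of this infimum give the
expansion in (c). Finally, interpolating $\theta_0,\dots,\theta_n$ linearly, and
keeping the path constant after $t_n$, changes $U^\eta$ by at most its largest
jump. That jump is at most $2\|U^\eta-U\|_\infty=o_{\PP}(1)$.
\end{proof}

\begin{remark}[Meaning of the expansion]
\citet{zm} present the expansion in (c) as a restatement of (b). It has to be
read through a coupling. For example, take $d=b=T=1$, $h=0$, $G^\star=1$,
$\theta_0=0$, and one sequence of independent fair signs $\xi_k$ for all $\eta$.
Then $U^{1/j}(1)-U^{1/(2j)}(1)\Rightarrow\mathcal N(0,2-\sqrt2)$ as $j\to\infty$, so
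$U^\eta(1)$ has no limit in probability on the original space.
\end{remark}

\subsection{The OU regime}

\begin{corollary}[Fluctuations at a stationary point]
Suppose in addition that $\bar\theta(0)=\theta^\star$, where $h(\theta^\star)=0$ and
$H^\star=\nabla h(\theta^\star)\succ0$. Then $U$ is the Ornstein--Uhlenbeck (OU)
process
\[
U_t=e^{-tH^\star}U_0+\int_0^te^{-(t-s)H^\star}C^\star(\theta^\star)\,dW_s .
\]
As $t\to\infty$, its law tends to $\mathcal N(0,\Sigma)$, where
$H^\star\Sigma+\Sigma H^\star=G^\star(\theta^\star)$.
\end{corollary}

\begin{proof}
Put $\Phi(t)=e^{tH^\star}$ in \eqref{eq:explicit}. The first term of $U_t$ tends to
zero. The second is centered Gaussian, with covariance tending to
$\Sigma=\int_0^\infty e^{-sH^\star}G^\star(\theta^\star)e^{-sH^\star}ds$.
Integrating the derivative of this integrand gives the Lyapunov equation.
\end{proof}

\section{Discussion}
\label{sec:discussion}

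\subsection{Summary of Contributions}

The proof consists of one telescoping sum and two Taylor expansions, one for a
smoothed indicator and one for a step of SGD. It allows a singular $G^\star$, a
non-Markovian noise sequence, and an initial fluctuation with no moments.

It also uses less than is assumed. Step~2 of the theorem needs only continuity
of $\nabla h$ and bounded conditional third moments. If $K$ contains a
neighborhood of the trajectory, Assumption~\ref{a:loc} can be dropped as well.
In that case $|V_k|\le R'$ forces $\theta_k\in K$ for small $\eta$, so the exit from
$K$ can be deleted from the definition of $\sigma$.

\subsection{Limitations}

As in the original theorem, the horizon, the dimension and the batch size are
fixed. No rate of convergence is claimed, since the assumptions give none for
$r_{k+1}$ or $U_0^\eta$. The mean-square and oracle-complexity bounds of
\citet{zm} are separate results and are not treated here.

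\begin{thebibliography}{99}\small

\bibitem[Benveniste et~al.(1990)]{bmp}
A.~Benveniste, M.~M\'etivier and P.~Priouret.
\emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Billingsley(1999)]{billingsley}
P.~Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.

\bibitem[Borovkov and Sakhanenko(1981)]{bs}
A.~A. Borovkov and A.~I. Sakhanenko. On the estimates of the rate of convergence
in the invariance principle for Banach spaces.
\emph{Theory Probab. Appl.} 25:721--731, 1981.

\bibitem[Bouton(1988)]{bouton}
C.~Bouton. Approximation gaussienne d'algorithmes stochastiques \`a dynamique
markovienne. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 24:131--155, 1988.

\bibitem[Cattaneo et~al.(2022)]{cmu}
M.~D. Cattaneo, R.~P. Masini and W.~G. Underwood. Yurinskii's coupling for
martingales. arXiv:2210.00362, 2022.

\bibitem[Chen et~al.(2020)]{csx}
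P.~Chen, Q.-M. Shao and L.~Xu. A probability approximation framework: Markov
process approach. arXiv:2011.10985, 2020.

\bibitem[Dombry and Duchamps(2026)]{dd}
C.~Dombry and J.-J. Duchamps. A functional central limit theorem for kernel
gradient flow and infinitesimal gradient boosting. arXiv:2606.25494, 2026.

\bibitem[Ethier and Kurtz(1986)]{ek}
S.~N. Ethier and T.~G. Kurtz.
\emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Keslin and Wu(2026)]{kw}
J.~Keslin and W.~B. Wu. Strong Gaussian approximation of constant learning rate
SGD: bias and trajectory inference. arXiv:2610.14567, 2026.

\bibitem[Kushner and Yin(2003)]{ky}
H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive
Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem[L\'evy(1937)]{levy}
P.~L\'evy. \emph{Th\'eorie de l'addition des variables al\'eatoires}.
Gauthier-Villars, 1937.

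\bibitem[Lindeberg(1922)]{lindeberg}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15:211--225, 1922.

\bibitem[Pang et~al.(2007)]{ptw}
G.~Pang, R.~Talreja and W.~Whitt. Martingale proofs of many-server heavy-traffic
limits for Markovian queues. \emph{Probab. Surv.} 4:193--267, 2007.

\bibitem[Sakhanenko(1988)]{sak88}
A.~I. Sakhanenko. Simple method of obtaining estimates in the invariance
principle. In \emph{Probability Theory and Mathematical Statistics}, Lecture
Notes in Math. 1299. Springer, 1988.

\bibitem[Sakhanenko(2000)]{sak00}
A.~I. Sakhanenko. A new way to obtain estimates in the invariance principle.
In \emph{High Dimensional Probability II}. Birkh\"auser, 2000.

\bibitem[Whitt(2007)]{whitt}
W.~Whitt. Proofs of the martingale FCLT. \emph{Probab. Surv.} 4:268--302, 2007.

\bibitem[Yurinskii(1978)]{yurinskii}
V.~V. Yurinskii. On the error of the Gaussian approximation for convolutions.
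\emph{Theory Probab. Appl.} 22:236--247, 1978.

\bibitem[Zantedeschi and Muthuraman(2026)]{zm}
D.~Zantedeschi and K.~Muthuraman. Mini-batch covariance, diffusion limits, and
oracle complexity in stochastic gradient descent: a sampling-design perspective.
arXiv:2603.02417, 2026.

\end{thebibliography}
\end{document}
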